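# No need for one each! Causal inference with two semi-IVs and many treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruneel-Zupanc (2023) identifies the effect of a binary treatment with two semi-instrumental variables (semi-IVs), each excluded from one potential outcome. That analysis takes $J$ semi-IVs for $J$ treatments and rules out continuous treatments. This paper shows that two continuously distributed variables can identify weighted averages of marginal treatment effects (MTEs), however many values the treatment takes. Each potential outcome must depend on these variables through a known scalar index, and smoothness and relevance conditions must hold. For ordered treatments with monotonicity at each threshold, the result contains the binary theorem and covers a continuum of doses, where the weights are always positive. For $J$ unordered treatments chosen by additive random utility, $K\ge2$ semi-IVs identify exactly $K(K-1)/2$ independent combinations of a market's margin-specific MTEs. This count requires nondegenerate outcomes and marginal utilities that are known or identified. I prove that they are identified for a generic distribution of tastes.

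**Keywords:** semi-instrumental variable, continuous treatment, multinomial choice, marginal treatment effect, identification.

## 1 Introduction

The variables that move people between treatments often affect their outcomes as well. A sector's wage rate attracts workers and also sets their pay, so it is not an instrumental variable (IV). Bruneel-Zupanc (2023), henceforth BZ, observes that it may still be excluded from the earnings of those who work elsewhere, and calls it a *semi-IV*. BZ's main result is that, under monotonicity, two semi-IVs identify the MTE and the local average treatment effect (LATE) of a binary treatment.

The requirement grows with the number of treatments. With $J$ alternatives, BZ needs $J$ semi-IVs, each able to move while the others stay fixed. BZ concludes that continuous treatments are out of reach, since they would take infinitely many. Yet the prices of many alternatives often move with a few common factors. What can be learned from two factors?

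Let each potential outcome $Y_d$ depend on $Z=(Z_0,Z_1)$ through a known index $s_d(Z)$, in an unknown and heterogeneous way. For instance, a worker who spends a share $d$ of the year in manufacturing may face the wage rate $(1-d)Z_0+dZ_1$. Each potential outcome then has one excluded direction of variation, but no direction is excluded from all of them. BZ's binary model is the case $d\in\{0,1\}$.

For ordered treatments, I take each dose from a different market, that is, a different value of $Z$. The markets are chosen so that everyone is counted exactly once and each dose keeps its index at a target value. The spliced data reveal the mean outcome under a counterfactual assignment, and two such assignments can be compared (Theorems 1 and 2). With a continuous treatment, nearby assignments are automatically ordered, so the comparison is a positively weighted average of MTEs. This holds even when the treatment distributions of actual markets cross.

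For unordered treatments, I differentiate the outcomes of each alternative along its utility gradient turned by a right angle. This removes the direct effects. It also makes the flow between any two alternatives look the same from both sides, so the derivatives add up to a combination of MTEs. With $K$ semi-IVs, there are $K(K-1)/2$ independent ways to do this (Theorem 4). Only the slopes of the utilities are needed, and generically the choice probabilities reveal them. When utilities are known, the argument yields a linear IV regression for any compact set of treatments (Theorem 5).

The cost of using few semi-IVs is that one obtains averages across margins and not every MTE. For continuous and for finite unordered treatments, I give conditions under which this cannot be improved (Theorems 3 and 4). I do not relax monotonicity in the binary case.

**Related Literature.** The closest work is BZ, from which I take partial exclusion and the idea of aligning compliers across different shifts. Bruneel-Zupanc and Beyhum (2024) also state that semi-IVs cannot handle continuous treatments. They, and D'Haultfœuille, Hoderlein and Sasaki (2024), allow included instruments under other restrictions, such as rank invariance or local irrelevance.

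With fully excluded IVs, averages across doses go back to Angrist and Imbens (1995) and Angrist, Graddy and Imbens (2000); see arXiv:2612.25527 for a recent contribution. My ordered model follows Heckman, Urzua and Vytlacil (2006) and Cunha, Heckman and Navarro (2007). It does not need the scalar first-stage unobservable of Imbens and Newey (2009). Iterated matching across instrument values appears, for another purpose, in D'Haultfœuille and Février (2015) and Torgovitsky (2015). Unordered MTEs are studied by Lee and Salanié (2018), Mountjoy (2022) and Tsuda (2022). Goff (2024) characterizes identification with finitely supported IVs.

The symmetry of choice probabilities used below is classical (McFadden, 1981). Allen and Rehbeck (2019) and Bhattacharya (2019) use such symmetry to identify utilities when each alternative has its own regressor. Here two dimensions of variation serve all the alternatives.

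**Outline.** Section 2 sets out the model and examples. Section 3 treats ordered and then unordered treatments. Section 4 derives the IV regression. The appendices prove genericity and the converse results.

## 2 Framework

### 2.1 The semi-IV model

**Potential outcomes and endogenous treatment.** We observe $(Y,D,Z)$, with $D\in\mathcal D$, $Y=Y_D$ and $\mathbb E|Y|<\infty$. Covariates are held fixed. The vector $Z$ has a positive density on an open set $\mathcal Z\subset\mathbb R^K$. The potential treatment $D(z)$ is a function of $z$ and of an unobserved type $V$, which may be infinite-dimensional. A parameter is *identified* if it takes the same value in all structures that satisfy the assumptions and generate the observed distribution. Smooth means $C^\infty$, and $\nabla$ is the gradient in $z$.

**Assumption 1 (Valid semi-IVs).** *(i) $V$ is independent of $Z$. (ii) For known smooth scalar functions $s_d$ and unknown functions $\mu_d$,*
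$$\mathbb E[Y_d\mid V,Z=z]=\mu_d(V,s_d(z))=:y_d(z),\qquad d\in\mathcal D.$$

These means are all taken from one regular conditional distribution, so $\mathbb E[Y\mid V,Z]=y_D(Z)$. BZ's design is $K=J$ and $s_d(z)=z_d$.

**Selection into treatment.** I consider two models.

**Assumption 2 (Ordered selection).** *$\mathcal D$ is $\{0,\dots,J-1\}$ or $[0,1]$. For each $d>0$ there is a function $V_d$ of $V$, uniform on $[0,1]$, such that for every $z$,*
$$1\{D(z)\ge d\}=1\{V_d\le P_d(z)\}\quad\text{almost surely.}$$

Thus $P_d(z)=\Pr(D\ge d\mid Z=z)$ is observed.

**Assumption 3 (Unordered selection).** *$\mathcal D=\{0,\dots,J-1\}$, and $D(z)$ maximizes $U_d(z)+\varepsilon_d$. Here $U_d(z)=u_d(s_d(z))$, with $u_d$ smooth and $u_d'>0$. The type $V=(\varepsilon_d-\varepsilon_0)_{d\ge1}$ has a density $f$ in the set $\mathcal F$ of everywhere positive Schwartz densities. The map $s=(s_0,\dots,s_{J-1})$ is a smooth embedding of $\mathcal Z$ in $\mathbb R^J$, and no $\nabla s_d$ vanishes.*

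**Regularity conditions.** The following are part of the two assumptions.

- *Finite ordered case.* Each $P_d$ is smooth. For the thresholds $j\in\{d,d+1\}$, the function $\mathbb E[\mu_d(V,s)1\{V_j\le v\}]$ is continuous on $[0,1]\times\mathbb R$ and continuously differentiable in $v\in(0,1)$.
- *Continuous case.* $V_d$ is measurable in $(d,V)$, and $P_d(z)$ and $s_d(z)$ extend smoothly to $[0,1]\times\mathcal Z$. The function $\mu_d(V,s)$ is $C^1$ in $(d,s)$. It and its derivatives have integrable bounds on compact sets. The functions
$$N(d,v,s)=\mathbb E[\mu_d(V,s)1\{V_d\le v\}],\qquad R(d,v,s)=\mathbb E[\partial_d\mu_d(V,s)1\{V_d\le v\}]$$
extend smoothly to $[0,1]\times I\times\mathbb R$, for an interval $I$ containing the range of $P$.
- *Unordered case.* $\mu_d(v,s)$ and $\partial_s\mu_d(v,s)$ are continuous and polynomially bounded in $v$, locally uniformly in $s$.

### 2.2 Discussion about the model

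Assumption 2 imposes the monotonicity of Imbens and Angrist (1994), in the index form of Vytlacil (2002), one threshold at a time. Individuals may be ranked differently at different thresholds. A change in $Z$ may push some people to higher doses and others to lower ones.

Assumption 3 is a smooth version of BZ's discrete choice model, except that $K$ may be smaller than $J$. Tastes may be correlated, and $\mathcal F$ includes probit and logit. The embedding condition means that no coordinate of $Z$ is redundant.

**Nondegenerate outcomes.** The converse results need room to perturb outcomes. Call outcomes *nondegenerate* if there is a finite signed measure $\rho$, with $\rho(\mathbb R)=0$ and $\int y\,\rho(\mathrm dy)=1$, that has the following property. On every bounded set of values of the index (and of $V$, in the unordered model), the laws of the $Y_d$ given $(V,Z)$ all dominate one positive multiple of $|\rho|$. A binary outcome with conditional probabilities bounded away from zero and one qualifies. The positive results do not use this condition.

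### 2.3 Examples

**Example 1 (Occupations or locations).** Alternative $d$ has known exposures $a_{d0},a_{d1}\ge0$ to two industry shocks, and its wage rate is a function of $s_d(z)=a_{d0}z_0+a_{d1}z_1$. Both shocks may affect every potential outcome. Assumption 1 asks that they affect $Y_d$ only through the wage rate of $d$.

**Example 2 (Time spent in a sector).** Let $\mathcal D=[0,1]$, $\mathcal Z=(-\frac1{20},\frac1{20})^2$, and
$$s_d(z)=(1-d)z_0+dz_1,\qquad P_d(z)=\tfrac34-\tfrac d2+z_1-(1+d)z_0 .$$
Let $V_d=\frac12\big(1+A_1\cos\frac d2+A_2\sin\frac d2\big)$, with $A$ uniform on the unit sphere of $\mathbb R^3$. Each $V_d$ is uniform and $V_d-P_d(z)$ is strictly increasing in $d$, so the selection rule of Assumption 2 is well defined. Ranks change with the dose, and the treatment distributions of different markets can cross. No direction of $Z$ is an IV, and no direction leaves all choices unchanged.

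## 3 Identification

Throughout, $H_d(z)=\mathbb E[Y1\{D=d\}\mid Z=z]$, which is observed.

### 3.1 Ordered and continuous treatments

#### 3.1.1 Treatment parameters definition

A dot denotes a derivative in $d$. Following Heckman and Vytlacil (2005), define
$$\mathrm{MTE}_d(v,z)=\mathbb E[y_d(z)-y_{d-1}(z)\mid V_d=v]\quad\text{or}\quad \mathbb E[\dot y_d(z)\mid V_d=v],$$
in the finite and continuous cases respectively. The market $z$ stays fixed while the dose changes. For two assignments $D'\ge D''$ that are functions of $V$, the LATE per unit of treatment in market $z$ is
$$\frac{\mathbb E[y_{D'}(z)-y_{D''}(z)]}{\mathbb E[D'-D'']}.$$
Let $\nu$ be counting measure on $\{1,\dots,J-1\}$ in the finite case, and Lebesgue measure on $[0,1]$ in the continuous case.

#### 3.1.2 Identification

**What one market reveals.** In the finite case,
$$H_d(z)=\mathbb E\big[\mu_d(V,s_d(z))\big(1\{V_d\le P_d(z)\}-1\{V_{d+1}\le P_{d+1}(z)\}\big)\big],\tag{1}$$
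where the first indicator is one if $d=0$ and the second is zero if $d=J-1$. In the continuous case we also observe $h_d(z)=-\partial_d\mathbb E[Y1\{D\ge d\}\mid Z=z]$ for $0<d<1$.

**Lemma 1.** *In the continuous case, with $N$, $R$ and their partial derivatives evaluated at $(d,P_d(z),s_d(z))$,*
$$H_0=\mathbb E[y_0(z)]-N|_{d=0},\qquad H_1=N|_{d=1},\qquad h_d=R-\partial_dN-\dot P_d\,\partial_vN.\tag{2}$$

*Proof.* For every type, $y_D1\{D\ge d\}=y_d1\{D\ge d\}+\int_d^1\dot y_t1\{D\ge t\}\,\mathrm dt$. Hence, for $d>0$,
$$\mathbb E[Y1\{D\ge d\}\mid Z=z]=N(d,P_d,s_d)+\int_d^1(R+\dot s_t\partial_sN)(t,P_t,s_t)\,\mathrm dt .$$
Differentiating gives $h_d$, because the terms in $\partial_sN$ cancel. Setting $d=1$ gives $H_1$. Letting $d\downarrow0$ in $\mathbb E[y_d1\{D\ge d\}]=N(d,P_d,s_d)$ gives $\mathbb E[y_01\{D>0\}]=N(0,P_0,s_0)$, and hence $H_0$. ∎

**Splicing markets.** A *chain* for a target market $z$ is a family of markets $\zeta=(\zeta_d)_{d\in\mathcal D}$ with $s_d(\zeta_d)=s_d(z)$ for all $d$, and
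$$P_d(\zeta_d)=P_d(\zeta_{d-1})\ \ \text{(finite case)},\qquad \dot\zeta_d\cdot\nabla P_d(\zeta_d)=0\ \ \text{(continuous case, $\zeta$ smooth)}.\tag{3}$$
The first requirement switches off the direct effects. Condition (3) makes neighboring markets agree on who is marginal between their doses. Both can be checked from the data, and the constant family $\zeta_d=z$ is always a chain.

Write $v_d=P_d(\zeta_d)$, and define the observable quantity
$$M(\zeta)=\sum_dH_d(\zeta_d)\quad\text{or}\quad M(\zeta)=H_0(\zeta_0)+\int_0^1h_d(\zeta_d)\,\nu(\mathrm dd)+H_1(\zeta_1).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\zeta$ be a chain for $z$. There is an assignment $D^\zeta$ such that $1\{D^\zeta\ge d\}=1\{V_d\le v_d\}$ almost surely, for $\nu$-almost every $d$, and*
$$M(\zeta)=\mathbb E[y_{D^\zeta}(z)]=\mathbb E[y_0(z)]+\int\!\!\int_0^{v_d}\mathrm{MTE}_d(v,z)\,\mathrm dv\,\nu(\mathrm dd).\tag{4}$$

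*Proof.* Let $E_d=\{V_d\le v_d\}$ and $D^\zeta=\int1_{E_d}\,\nu(\mathrm dd)$.

In the finite case, (3) shows that $E_d$ and $E_{d+1}$ are the events $\{D(\zeta_d)\ge d\}$ and $\{D(\zeta_d)\ge d+1\}$. The $E_d$ are therefore nested, and (1) gives $H_d(\zeta_d)=\mathbb E[y_d(z)1\{D^\zeta=d\}]$. Summing gives the first equality in (4). The second follows from $y_{D^\zeta}=y_0+\sum_{d\ge1}(y_d-y_{d-1})1_{E_d}$.

In the continuous case, Assumption 2 in market $\zeta_d$ gives $\{V_{d+\delta}\le P_{d+\delta}(\zeta_d)\}\subset E_d$ almost surely. Since $V_{d+\delta}$ is uniform,
$$\Pr(E_{d+\delta}\setminus E_d)\le|P_{d+\delta}(\zeta_{d+\delta})-P_{d+\delta}(\zeta_d)|=O(\delta^2).$$
The last bound holds uniformly in $d$, because (3) gives $\dot\zeta_t\cdot\nabla P_{d+\delta}(\zeta_t)=O(\delta)$ on $[d,d+\delta]$. Summing over ever finer partitions shows that $\Pr(E_{d'}\setminus E_d)=0$ for $0<d<d'$. By Fubini's theorem, almost surely $D^\zeta\ge d$ on $E_d$ and $D^\zeta\le d$ off $E_d$. This proves the first claim for every $d>0$ that is not an atom of $D^\zeta$.

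Consequently,
$$\mathbb E[y_{D^\zeta}(z)]=\mathbb E[y_0(z)]+\int_0^1\big(R+\dot s_d(z)\partial_sN\big)(d,v_d,s_d(z))\,\nu(\mathrm dd),$$
which is the last expression in (4). Finally, (3) implies $\dot v_d=\dot P_d(\zeta_d)$, so (2) gives
$$h_d(\zeta_d)=\big(R+\dot s_d(z)\partial_sN\big)(d,v_d,s_d(z))-\frac{\mathrm d}{\mathrm dd}N(d,v_d,s_d(z)).$$
Integrate and add $H_0(\zeta_0)+H_1(\zeta_1)$. The boundary values of $N$ cancel, leaving $M(\zeta)=\mathbb E[y_{D^\zeta}(z)]$. ∎

The proof is unchanged if the indices $s_d$ are vectors. It remains to show that two variables generate nontrivial chains.

**Assumption 4 (Relevance).** *$K=2$. In the finite case, $\nabla P_d$ is everywhere linearly independent of $\nabla s_d$, and also of $\nabla s_{d-1}$. In the continuous case, there is a smooth field $n_d(z)$ on $[0,1]\times\mathcal Z$, everywhere linearly independent of $\nabla s_d(z)$, such that $\nabla P_d$ is a positive multiple of $n_d$ for $0<d<1$.*

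The field $n_d$ allows $\nabla P_d$ to vanish at an endpoint where $D$ has no mass. Let $e_d$ be any nonzero vector orthogonal to $\nabla s_d(\zeta_d)$. This is the direction excluded from $Y_d$.

**Theorem 2 (Two semi-IVs).** *Let Assumptions 1, 2 and 4 hold. Every chain $\zeta$ for $z$ belongs to a smooth family of chains $\zeta^t$ for $z$, with $\zeta^0=\zeta$, such that*
$$\frac{\mathrm d}{\mathrm dt}M(\zeta^t)\Big|_{t=0}=\int w_d\,\mathrm{MTE}_d(v_d,z)\,\nu(\mathrm dd).\tag{5}$$
*The weights $w_d=\partial_tv^t_d|_{t=0}$ are nonzero $\nu$-almost everywhere. With gradients evaluated at $\zeta_d$, they satisfy*
$$\frac{w_{d+1}}{w_d}=\frac{e_d\cdot\nabla P_{d+1}}{e_d\cdot\nabla P_d}\ \ \text{(finite case)},\qquad \frac{\dot w_d}{w_d}=\frac{e_d\cdot\nabla\dot P_d}{e_d\cdot\nabla P_d}\ \ \text{(continuous case)}.\tag{6}$$
*Suppose that the treatment is continuous, or that it is finite and the ratios in (6) are positive. Then the family can be oriented so that the weights are positive and $D^{\zeta^t}\ge D^\zeta$ for small $t>0$. The corresponding LATE is identified by*
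$$\frac{M(\zeta^t)-M(\zeta)}{\int(v_d^t-v_d)\,\nu(\mathrm dd)}.$$

*Proof.* In the finite case, consider the level curve of $s_d$ through $\zeta_d$. By Assumption 4, each of $P_d$ and $P_{d+1}$, when defined, is a local coordinate on it. Choose $\zeta_0^t$ on the first curve with $P_1(\zeta_0^t)=v_1+t$. Then choose $\zeta_1^t,\zeta_2^t,\dots$ successively on their curves to satisfy (3). The velocity $\xi_d=\partial_t\zeta_d^t|_{t=0}$ is a nonzero multiple of $e_d$, with $w_d=\xi_d\cdot\nabla P_d$ and $w_{d+1}=\xi_d\cdot\nabla P_{d+1}$. This gives (6) and the claim about signs.

In the continuous case, chains are the solutions of
$$\dot\zeta_d\cdot n_d(\zeta_d)=0,\qquad \dot\zeta_d\cdot\nabla s_d(\zeta_d)=\dot s_d(z)-\dot s_d(\zeta_d)$$
that start on the curve $\{s_0=s_0(z)\}$. By Assumption 4, this is a smooth ordinary differential equation in the plane. Move the starting point along that curve at nonzero speed. For small $|t|$, the solutions $\zeta^t$ exist on $[0,1]$ and depend smoothly on $t$.

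The velocity $\xi^t_d=\partial_t\zeta_d^t$ solves a homogeneous linear equation in $d$, so it never vanishes. It is orthogonal to $\nabla s_d$. In the plane it therefore cannot also be orthogonal to $n_d$. By continuity, $\xi^t_d\cdot n_d$ has one sign for all $(d,t)$, and we orient $t$ to make it positive. Then $\partial_tv_d^t=\xi_d^t\cdot\nabla P_d>0$ for $0<d<1$. Differentiating $\dot v_d^t=\dot P_d(\zeta_d^t)$ in $t$ gives $\dot w_d=\xi^0_d\cdot\nabla\dot P_d$, which is (6).

In both cases, (5) and the LATE formula follow from (4) and $\mathbb E[D^\zeta]=\int v_d\,\nu(\mathrm dd)$. ∎

**Link with the binary theorem.** Let $J=2$ and $s_d(z)=z_d$. A chain is a pair of markets $(z_0,\tilde z_1)$ and $(\tilde z_0,z_1)$ with a common propensity score $v$. Two chains are the four markets with which BZ identifies the LATE. The sum in (5) has a single term and gives BZ's $\mathrm{MTE}(v,z_0,z_1)$.

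**The weights.** In Example 2, $e_d=(-d,1-d)$ and $\dot w_d/w_d=d/(1+d^2)$. The identified average therefore has weights proportional to $\sqrt{1+d^2}$.

In the finite case, positivity has a simple sufficient condition. Suppose each $\nabla s_d$ has nonnegative entries, and define the *relative exposure*
$$\theta_d=\frac{\partial_{z_1}s_d}{\partial_{z_0}s_d+\partial_{z_1}s_d}.\tag{7}$$
Suppose that $\theta_d$ is strictly increasing in $d$, and that $P_d$ is a function of $(s_{d-1},s_d)$ with a negative and a positive partial derivative, respectively. Then $e_d=(-\theta_d,1-\theta_d)$ lowers $s_{d-1}$ and raises $s_{d+1}$. It thus raises both $P_d$ and $P_{d+1}$.

When ranks vary with the dose, the weights in (5) are the only ones available.

**Theorem 3 (Uniqueness of the weights).** *Let Assumptions 1, 2 and 4 hold, with $\mathcal D=[0,1]$ and nondegenerate outcomes. Suppose that:*

1. *$z\mapsto(P_d(z),s_d(z))$ is one-to-one for each $0<d<1$;*
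2. *the paths $d\mapsto V_d$ are $C^2$, with uniformly bounded first and second derivatives;*
3. *$\sigma^2(d,v)=\mathbb E[\dot V_d^2\mid V_d=v]$ is smooth and positive on $(0,1)^2$.*

*Then, for any chain for $z$ and any integrable $\omega$, the parameter $\int\omega_d\,\mathrm{MTE}_d(v_d,z)\,\nu(\mathrm dd)$ is identified if and only if $\omega$ is almost everywhere a constant multiple of $w$.*

The proof is in Appendix B. Example 2 meets the three conditions, with $\sigma^2=v(1-v)/8$.

### 3.2 Unordered treatments

#### 3.2.1 Treatment parameters definition

Fix a market $z$ and normalize the scale of utility by $u_0'(s_0(z))=1$. Let $T^d=(\varepsilon_k-\varepsilon_d)_{k\ne d}$, with density $f^d$. Alternative $d$ is chosen when $T^d_k\le U_d-U_k$ for all $k\neq d$. The face of this region on which the $k$th inequality binds contains the people for whom $d$ and $k$ tie for first place. Let $g_{dk}>0$ be the integral of $f^d$ over this face, and let $m_{dk}$ be the corresponding average of $y_d(z)$.

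On the face, the remaining coordinates of $T^d$ and $T^k$ differ by a constant. Both sides therefore see the same measure on types. Hence $g_{dk}=g_{kd}$, and
$$\mathrm{MTE}_{d\leftarrow k}=m_{dk}-m_{kd}$$
is the margin-specific MTE of Mountjoy (2022) and BZ.

#### 3.2.2 Identification

Write $p_d(z)=\Pr(D=d\mid Z=z)$. For a skew-symmetric $K\times K$ matrix $\Omega$, let
$$\Delta_Y(\Omega)=\sum_d(\Omega\nabla U_d)\cdot\nabla H_d .$$
Since $\nabla U_d=u_d'\nabla s_d$, this is computable from the data and the *slopes* $u_d'(s_d(z))$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $2\le K\le J$.*

*(a) For every skew-symmetric $\Omega$,*
$$\Delta_Y(\Omega)=\sum_{k<d}(\nabla U_d^\top\Omega\nabla U_k)\,g_{dk}\,\mathrm{MTE}_{d\leftarrow k}.\tag{8}$$

*(b) The slopes at $z$ are identified if the Jacobian of $(p_d)_d$ at $z$ has rank below $K$, as it always does when $K=J$. Without this rank condition, for any given $s$ and $u$, the slopes are identified at every $z$ for all $f$ in a dense $G_\delta$ subset of $\mathcal F$, in the Schwartz topology.*

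*(c) Suppose that the slopes are known or identified and that outcomes are nondegenerate. Then $\sum_{k<d}c_{dk}\,g_{dk}\mathrm{MTE}_{d\leftarrow k}$ is identified if and only if $c_{dk}=\nabla U_d^\top\Omega\nabla U_k$ for some skew-symmetric $\Omega$. These arrays form a space of dimension $K(K-1)/2$. Necessity holds even if $u$ and $f$ are known.*

*Proof.* (a) Let $N_d(t,s)=\mathbb E[\mu_d(V,s)1\{T^d\le t\}]$, which is $C^1$ by dominated convergence. Then $H_d=N_d((U_d-U_k)_{k\ne d},s_d)$, so
$$\nabla H_d=\sum_{k\ne d}g_{dk}m_{dk}(\nabla U_d-\nabla U_k)+\partial_sN_d\,\nabla s_d,\qquad \nabla p_d=\sum_{k\ne d}g_{dk}(\nabla U_d-\nabla U_k).\tag{9}$$
The vector $\Omega\nabla U_d$ is orthogonal to $\nabla U_d$ and to $\nabla s_d$. Therefore
$$(\Omega\nabla U_d)\cdot\nabla H_d=\sum_{k\ne d}g_{dk}m_{dk}\nabla U_d^\top\Omega\nabla U_k.$$
Sum over $d$ and pair the terms $(d,k)$ and $(k,d)$.

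(b) Under the rank condition, take $e\ne0$ with $e\cdot\nabla p_d=0$ for all $d$. In any structure generating the data, put $\alpha_d=e\cdot\nabla U_d$. By (9),
$$0=\sum_d\alpha_d\,e\cdot\nabla p_d=\sum_{k<d}g_{dk}(\alpha_d-\alpha_k)^2 .$$
The $\alpha_d$ are thus equal, and they are nonzero because $s$ is an embedding. So $u_d'=(e\cdot\nabla s_0)/(e\cdot\nabla s_d)$. The generic statement is proved in Appendix A.

(c) Sufficiency follows from (a). The map from $\Omega$ to $c$ is injective because the $\nabla U_d$ span $\mathbb R^K$, which gives the dimension. Necessity is proved in Appendix B. ∎

**Two semi-IVs.** When $K=2$, take the matrix $\Omega$ with $a^\top\Omega b=a_1b_0-a_0b_1$. Suppose the $\nabla s_d$ have nonnegative entries, and fix the numbers $\theta_d$ at their values (7) in market $z$. Then $\nabla U_d^\top\Omega\nabla U_k$ is a positive multiple of $\theta_d-\theta_k$. Applying (8) to the outcomes $Y$ and $\theta_D$ gives
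$$\frac{\Delta_Y(\Omega)}{\Delta_{\theta_D}(\Omega)}=\sum_{\theta_d>\theta_k}\omega_{dk}\,\frac{\mathrm{MTE}_{d\leftarrow k}}{\theta_d-\theta_k},\qquad\omega_{dk}>0,\quad\sum\omega_{dk}=1 .\tag{10}$$
For any $J$, this is an average return to switching toward alternatives more exposed to $Z_1$, per unit of exposure.

**$J$ semi-IVs.** When $K=J$, every array $c$ is attainable and (9) identifies each $g_{dk}$. This recovers BZ's identification of all margin-specific MTEs in this model. With nondegenerate outcomes, part (c) shows that no smaller $K$ identifies them all.

## 4 Estimation

If utility is quasi-linear in a price $s_d$, the $U_d$ are known up to scale. One can then avoid estimating derivatives, and drop both the finiteness of $\mathcal D$ and the density of tastes. The proof combines logit smoothing (McFadden, 1989) with integration by parts (Stoker, 1986).

Let $K=2$, with $\Omega$ as in (10), and let $Z$ have a continuous density $f_Z$. Choose a smooth $\chi\ge0$ with compact support in $\mathcal Z$, and define
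$$W=-\frac{(\Omega\nabla U_D(Z))\cdot\nabla\chi(Z)}{f_Z(Z)}.$$

**Theorem 5.** *Let Assumption 1 hold, with $\mathcal D$ a compact metric space. Suppose that:*

1. *$D$ is almost surely the unique maximizer of $U_d(Z)+\varepsilon_d$, where $U_d=u_d\circ s_d$ is known and $V=\varepsilon$ has continuous paths;*
2. *$u_d$ and $\mu_d$ are differentiable in $s$, and $U_d,\nabla U_d,\nabla^2U_d,y_d,\nabla y_d$ are continuous in $(d,z)$;*
3. *$\sup|y_d(z)|$ over $\mathcal D\times\operatorname{supp}\chi$ is integrable;*
4. *$c_{dk}(z)=\nabla U_d^\top\Omega\nabla U_k$ has the sign of $\theta_d-\theta_k$, for a continuous function $\theta$ on $\mathcal D$.*

*Then there are nonnegative measures $Q_\tau$ on $\{(d,k,z,V):\theta_d>\theta_k\}$, not depending on outcomes, such that*
$$\mathbb E[WY]=\lim_{\tau\downarrow0}\int\big(y_d(z)-y_k(z)\big)\,\mathrm dQ_\tau .$$
*In particular, $\mathbb E[W]=0$ and $\mathbb E[W\theta_D]\ge0$. If the latter is positive, $\mathbb E[WY]/\mathbb E[W\theta_D]$ is a limit of convex combinations of the effects $(y_d(z)-y_k(z))/(\theta_d-\theta_k)$.*

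*Proof.* Take a probability measure $m$ with full support on $\mathcal D$, and fix $V$. Let $\pi_d(z)$ be the $m$-density proportional to $\exp\{(U_d(z)+\varepsilon_d)/\tau\}$. The field $\xi_d=\Omega\nabla U_d$ is orthogonal to $\nabla U_d$ and $\nabla y_d$. Its divergence is $\operatorname{tr}(\Omega\nabla^2U_d)=0$. By the orthogonality,
$$\xi_d\cdot\nabla(\pi_dy_d)=\frac{\pi_dy_d}{\tau}\int\pi_kc_{dk}\,m(\mathrm dk).$$
Multiply by $\chi$, integrate by parts in $z$, integrate over $d$, and use $c_{dk}=-c_{kd}$:
$$-\iint\pi_dy_d\,\xi_d\cdot\nabla\chi\;m(\mathrm dd)\,\mathrm dz=\iiint_{\theta_d>\theta_k}(y_d-y_k)\,\frac{\chi\,\pi_d\pi_kc_{dk}}{\tau}\,m(\mathrm dd)\,m(\mathrm dk)\,\mathrm dz .$$
Taking expectations over $V$ defines $Q_\tau$ on the right. As $\tau\downarrow0$, the measure $\pi_d\,m(\mathrm dd)$ converges weakly to a point mass at $D(z)$ wherever the maximizer is unique. By dominated convergence, the expected left side tends to $\mathbb E[WY]$. For the remaining claims, apply the result to the outcomes $1$ and $\theta_D$. ∎

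The ratio is the coefficient of an IV regression of $Y$ on $\theta_D$ with instrument $W$. Suppose that $f_Z$ is known, $\mathbb E[Y^2]<\infty$, the denominator is positive and sampling is i.i.d. Since $W$ is bounded, the sample ratio is then root-$n$ consistent and asymptotically normal.

## 5 Conclusion

The number of semi-IVs needed to learn a causal effect does not have to grow with the number of treatments. When each potential outcome depends on the market through a known index, two relevant variables identify weighted MTEs for ordered and continuous treatments, and generically for unordered ones. In the unordered model, further semi-IVs determine how finely the margins can be told apart.

## Appendix A. Generic identification of the slopes

**Step 1: a restriction on competing utilities.** Let $(\tilde u,\tilde f)$ generate the same choice probabilities as $(u,f)$, and put $r_d=\tilde u_d'/u_d'$. Equation (8) with $Y\equiv1$, in the competing structure, gives $\sum_dr_d(s_d)(\Omega\nabla U_d)\cdot\nabla p_d=0$. Substituting (9) from the true structure,
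$$\sum_{k<d}\big(r_d(s_d)-r_k(s_k)\big)(\nabla U_d^\top\Omega\nabla U_k)\,g_{dk}=0\quad\text{on }\mathcal Z,\text{ for all skew }\Omega.\tag{11}$$
It suffices to show that, for generic $f$, this forces $r_d(s_d(z))$ to be the same for all $d$.

**Step 2: perturbing the surplus function.** Put $n=J-1$, $x(z)=(U_d-U_0)_{d\ge1}$ and $\Lambda(y)=\max(0,y_1,\dots,y_n)$. The function $G(x)=\int\Lambda(x+v)f(v)\,\mathrm dv$ is smooth. Each of its derivatives at a point depends continuously on $f\in\mathcal F$. At $x(z)$ we have $p_d=\partial_dG$ for $d\ge1$, so
$$g_{dk}=-\partial_d\partial_kG\quad(1\le k<d),\qquad g_{d0}=\sum_{k=1}^n\partial_d\partial_kG .$$
This is a linear bijection between Hessians and arrays $(g_{dk})_{k<d}$.

Let $\mathcal T=(-1)^{n+1}\partial_1\cdots\partial_n\sum_d\partial_d$. Since $\sum_d\partial_d\Lambda=1-1\{y\le0\}$, the distribution $\mathcal T\Lambda$ is the Dirac mass at zero. Hence, for $\phi\in C_c^\infty(\mathbb R^n)$, adding $(\mathcal T\phi)(-v)$ to $f(v)$ adds $\Lambda*\mathcal T\phi=\phi$ to $G$. This perturbation of $f$ has compact support and integrates to zero.

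**Step 3: a rank bound.** Fix $z^*$. If $x$ is not an immersion at $z^*$, the rank condition of Theorem 4(b) holds there for every $f$. So suppose it is an immersion, and set $x^*=x(z^*)$ and $L=2J-1$.

Let $q$, in a Euclidean space $\mathcal Q$, list the derivatives of $G$ at $x^*$ of orders $2$ to $L+2$. Let $r\in\mathbb R^{J(L+1)}$ list the derivatives of the $r_d$ at $s_d(z^*)$ of orders $0$ to $L$. For $\Omega$ in a basis, collect the Taylor coefficients at $z^*$, up to order $L$, of the left side of (11). They form a bilinear map $\mathcal E(r,q)$ that does not depend on $f$. Call $r$ *unequal* if the $J$ values $r_d(s_d(z^*))$ are not all the same.

*Claim: if $r$ is unequal, $\mathcal E(r,\cdot)$ has rank at least $(L+1)(L+2)/2$.*

Some pair has both $r_d\ne r_k$ and linearly independent $\nabla U_d,\nabla U_k$ at $z^*$. Indeed, the gradients are nonzero and not all parallel, so any two parallel ones are both independent of a third. Equality on all independent pairs would thus give equality on all pairs. Choose a basis element $\Omega$ with $\nabla U_d^\top\Omega\nabla U_k\ne0$ for this pair.

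Using a smooth local left inverse of $x$, write the left side of (11) as $(\mathcal LG)\circ x$, where $\mathcal L=\sum_{|\alpha|=2}a_\alpha(x)\partial^\alpha$. By Step 2, the operator $\mathcal L_0$ obtained by freezing the coefficients at $x^*$ is nonzero.

Now $\mathcal L_0$ maps the homogeneous polynomials in $x-x^*$ of degree $j+2$ onto those of degree $j$. To see this, use the inner product in which the monomials $(x-x^*)^\alpha$ are orthogonal with squared norm $\alpha!$. The adjoint of $\mathcal L_0$ is then multiplication by a nonzero quadratic, which is injective.

For a homogeneous $\psi$ of degree $j+2$, we have $\mathcal L\psi=\mathcal L_0\psi+O(|x-x^*|^{j+1})$. By induction on $j$, the choice of $q$ can give $\mathcal LG$ any Taylor polynomial of order $L$. Since $x$ is an immersion, the same holds for $(\mathcal LG)\circ x$. These polynomials form a space of dimension $\binom{L+K}{K}\ge\binom{L+2}{2}$, proving the claim.

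**Step 4: counting dimensions.** I use three facts about semialgebraic sets (Bochnak, Coste and Roy, 1998, Chapters 2 and 9). Projections are semialgebraic and do not raise dimension. Closure preserves dimension. A set whose fibers over $\mathbb R^a$ have dimension at most $b$ has dimension at most $a+b$.

The set $\{(r,q):r\text{ unequal},\ \mathcal E(r,q)=0\}$ is semialgebraic. By Step 3, its dimension is at most
$$J(L+1)+\dim\mathcal Q-\tfrac12(L+1)(L+2)=\dim\mathcal Q-J.$$
The closure $\mathcal B$ of its projection on $\mathcal Q$ is therefore nowhere dense. If $q(f)\notin\mathcal B$, every solution of (11) has equal values at $z^*$.

The set $\{f:q(f)\notin\mathcal B\}$ is open in $\mathcal F$. It is also dense. In Step 2, take $\phi$ to be a fixed cutoff, equal to one near $x^*$, times a polynomial of degree at most $L+2$ with small coefficients. This keeps $f$ in $\mathcal F$ and moves $q(f)$ over a full neighborhood.

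Finally, $\mathcal F$ is a $G_\delta$ subset of the Schwartz space, hence a Baire space. Intersect the open dense sets over a countable dense set of points $z^*$. For $f$ in the intersection, the values $r_d(s_d(z))$ agree on that dense set, and by continuity everywhere. ∎

**Remark.** This argument does not cover every $f$. With logit tastes and $\sum_d\lambda_ds_d$ constant, (11) is also solved by $r_d=\lambda_de^{-u_d}/u_d'$. In such designs the slopes may have to be supplied by assumption.

## Appendix B. The converse results

**Lemma 2.** *Let outcomes be nondegenerate. Let $\eta_d(V,s)$ be uniformly bounded, vanish outside a bounded set of the kind in Section 2.2, and satisfy the regularity conditions imposed on $\mu_d$. Suppose that*
$$\mathbb E\big[\eta_D(V,s_D(z))1\{D\in B\}\mid Z=z\big]=0\quad\text{for all }z\text{ and all Borel }B.\tag{12}$$
*Then, for small $t$, some observationally equivalent structure has the same selection model and means $\mu_d+t\eta_d$.*

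*Proof.* Add $t\eta_d\rho$ to the law of $Y_d$ given $(V,Z)$. For small $t$ this is a probability law with the stated mean. Generate the new $Y_d$ by applying its quantile function to one independent uniform variable. The conditional probability of $\{Y\in A,D\in B\}$ changes by $t\rho(A)$ times the left side of (12), which is zero. ∎

Below, $\delta$ denotes the change in a quantity per unit of $t$.

**Proof of Theorem 3.** Sufficiency is Theorem 2. For necessity, condition 1 and Assumption 4 make $(d,z)\mapsto(d,P_d(z),s_d(z))$ a diffeomorphism from $(0,1)\times\mathcal Z$ onto an open set $O\subset(0,1)^2\times\mathbb R$. So $\dot P_d(z)=\varphi(d,P_d(z),s_d(z))$ for a smooth function $\varphi$ on $O$. For $b\in C_c^\infty(O)$, set
$$\eta_d(V,s)=b(d,V_d,s)+(b\varphi)(d,V_d,s)\,\frac{\dot V_d}{\sigma^2(d,V_d)} .$$
This is $C^1$ in $(d,s)$, and it and its derivatives are bounded.

For any $\psi\in C^1[0,1]$, the mean $\mathbb E[\psi(V_d)]$ is constant in $d$. Differentiating shows that $\mathbb E[\dot V_d\mid V_d]=0$. Hence
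$$\mathbb E[\eta_d\mid V_d=v]=b,\qquad \mathbb E[\eta_d\dot V_d\mid V_d=v]=b\varphi .$$
Differentiate $\mathbb E[\eta_d\psi(V_d)]=\int b\psi\,\mathrm dv$ in $d$ and integrate by parts in $v$. This gives $\mathbb E[\partial_d\eta_d\mid V_d=v]=\partial_db+\partial_v(b\varphi)$. Therefore
$$\delta N=\int_0^vb,\qquad \delta R=\int_0^v\partial_db+b\varphi,$$
and both are smooth. By (2), $\delta h_d=b\varphi-\dot P_db=0$ in every market. Also $\delta H_0=\delta H_1=0$, since $b$ vanishes near $d=0$ and $d=1$. Thus (12) holds and Lemma 2 applies.

Along the chain, $\dot v_d=\varphi$, and (6) reads $\dot w_d=w_d\,\partial_v\varphi$. With $\gamma_d=b(d,v_d,s_d(z))$,
$$\delta\mathrm{MTE}_d(v_d,z)=\partial_db+\partial_v(b\varphi)+\dot s_d(z)\partial_sb=\dot\gamma_d+\gamma_d\,\partial_v\varphi=\frac1{w_d}\frac{\mathrm d}{\mathrm dd}(w_d\gamma_d).$$
As $b$ varies, $w\gamma$ ranges over all of $C_c^\infty(0,1)$. Identification thus requires the distributional derivative of $\omega/w$ to vanish on $(0,1)$. So $\omega/w$ is almost everywhere constant. ∎

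**Proof of necessity in Theorem 4(c).** Extend $c$ to a skew-symmetric $J\times J$ matrix $C$, so that the parameter is $\sum_{d\ne k}c_{dk}g_{dk}m_{dk}$. Let $\mathbf U$ be the $J\times K$ matrix with rows $\nabla U_k(z)^\top$. Fix $d$ and a vector $\lambda$ with $\mathbf U^\top\lambda=0$.

The map $\Xi=((U_d-U_k)_{k\ne d},s_d)$ embeds $\mathcal Z$ in $\mathbb R^J$, because it is $s$ followed by a diffeomorphism onto an open set. The vector
$$\ell=\Big((\lambda_k)_{k\ne d},\ -u_d'(s_d(z))\sum_{k=0}^{J-1}\lambda_k\Big)$$
is normal to $\Xi(\mathcal Z)$ at $\Xi(z)$, since
$$\sum_{k\ne d}\lambda_k(\nabla U_d-\nabla U_k)-\Big(\sum_k\lambda_k\Big)\nabla U_d=-\mathbf U^\top\lambda=0.$$
Using a submanifold chart and a cutoff, choose $\Phi\in C_c^\infty(\mathbb R^J)$ that vanishes on all of $\Xi(\mathcal Z)$ and has gradient $\ell$ at $\Xi(z)$. Set $\eta_k=0$ for $k\ne d$, and
$$\eta_d(V,s)=\frac{\big(\prod_{k\ne d}\partial_{t_k}\big)\Phi(T^d,s)}{f^d(T^d)} .$$
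This function is smooth with compact support, and $\mathbb E[\eta_d(V,s)1\{T^d\le t\}]=\Phi(t,s)$. Thus $\delta H_d=\Phi\circ\Xi=0$ on $\mathcal Z$, which is (12).

The perturbation gives $\delta(g_{dk}m_{dk})=\partial_{t_k}\Phi=\lambda_k$, so the parameter changes by $(C\lambda)_d$. By Lemma 2, identification requires $C\lambda=0$ whenever $\mathbf U^\top\lambda=0$.

Let $\mathbf U^+=(\mathbf U^\top\mathbf U)^{-1}\mathbf U^\top$ and $\Pi=\mathbf U\mathbf U^+$. We have shown that $C=C\Pi$, and skew-symmetry then gives $C=\Pi C\Pi$. Hence $C=\mathbf U\Omega\mathbf U^\top$, where $\Omega=\mathbf U^+C(\mathbf U^+)^\top$ is skew-symmetric. The construction changes neither $u$ nor $f$. ∎
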